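# Sharp Series-Length Thresholds for CP Tensor Stochastic Regression with Well-Conditioned Response Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor time series are usually short, yet the theory of CP low-rank stochastic regression asks for more time points than the model has parameters. We show that far fewer suffice when the response loadings are well conditioned. Let $R$ be the rank and $g$ the number of free parameters in one rank-one predictor tensor. Suppose the order is fixed and the predictors follow a nonsingular linear process with sub-Gaussian shocks of bounded density. The critical length is then $R+g$ for a vector response, provided this does not exceed the predictor dimension. It is $1+g$, regardless of the rank, for a tensor response with two well-conditioned loading matrices. At the critical length, noiseless data identify the coefficient. With two fewer time points and exogenous predictors, no estimator has bounded worst-case error. Once the length exceeds both $1+\epsilon$ times the critical one and $\log R$, constrained least squares attains the parameter-count rate up to a factor $\log(2R)$. A convex program that is not given the rank also reaches the threshold $R+g$. For independent standard Gaussian predictors, a polynomial-time algorithm converges linearly from zero, using batches of length $O(q\sqrt R)$ for $q\times q$ predictors with $R\le q^{2/3}$.

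*Keywords*: CP decomposition; Identifiability; Mixed-frequency regression; Phase transition; Tensor autoregression.

*MSC2020 subject classifications*: Primary 62M10; secondary 62H12, 15A69.

## 1 Introduction

Economic and environmental databases grow much faster in their cross-sections than in their length. Li and Zheng (2025) model such data by regressing a response $\mathcal Y_t\in\mathbb R^{p_1\times\cdots\times p_m}$ on a predictor $\mathcal X_t\in\mathbb R^{q_1\times\cdots\times q_n}$, with a coefficient tensor of CANDECOMP/PARAFAC (CP) rank $R$. Their non-sparse theory needs a length $T\gtrsim R(\sum_dp_d+\sum_dq_d)$. In their mixed-frequency application this product equals $11{,}760$, whereas $T=220$. That is fewer even than the $336$ predictor coordinates. It is therefore unclear whether such a sample can determine the coefficient at all.

This gap cannot be closed by tightening the usual argument. Li and Zheng establish a restricted eigenvalue bound uniformly over low-rank tensors. The Tucker theory of Luo and Zhang (2024) and the tensor-train theory of Qin and Zhu (2024) likewise rest on uniform restricted isometry. For matrix predictors, every such bound fails when $T<q_1\min(R,q_2)$, because some matrix of rank at most $R$ is then orthogonal to all the $\mathcal X_t$. The offending coefficient, however, loads all its components on a single response direction. When different components drive different directions, the responses separate them, and each time point informs all $R$ components at once.

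This paper determines how much that helps. Put $g=1+\sum_d(q_d-1)$. The main contributions, all for well-conditioned response loadings, are as follows.

- Under Assumption 1 below, $T\ge R+g$ identifies the coefficient. With two well-conditioned response loading matrices, $T\ge1+g$ does. For exogenous predictors the second threshold is exact to within one time point. So is the first, for a vector response with $R+g-1\le\prod_dq_d$. At the dimensions of the application above, $R+g=154$.
- At $1+\epsilon$ times these lengths, and for $T\ge\log R$, constrained least squares attains the rate of Li and Zheng up to a factor $\log(2R)$. The result has a sparse version and covers one-lag autoregression. It is false without the conditioning constraint.
- A convex program reaches the threshold $R+g$ without knowing $R$ or needing an initial value. When all predictor modes but one have bounded size, as in mixed-frequency regression, it can be discretized into a semidefinite program of polynomial size. For large predictor modes and independent Gaussian predictors, we give a globally convergent spectral algorithm.

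Several ideas come from signal processing. Subspace methods use multiple measurement vectors to shorten samples (Schmidt, 1986; Feng and Bresler, 1996; Lee et al., 2012). Sidiropoulos and Kyrillidis (2012) identify a compressed sparse tensor by decomposing it first and then decompressing each loading separately. Theirs is the closest precedent for our noiseless result on tensor responses. For unstructured measurements, recovery at the dimension count is studied by Wu and Verdú (2012) and Breiding et al. (2023). Here all responses share one dependent design, and the main task is to prove stability where uniform isometry fails.

Section 2 describes the model. Section 3 gives the thresholds, Section 4 treats computation, and Section 5 concludes. Proofs are in the supplement.

## 2 Tensor stochastic regression

### 2.1 Notation and tensor algebra

Let $N=m+n$, $p_y=\prod_{d\le m}p_d$, $q_x=\prod_{d\le n}q_d$ and $p_{m+d}=q_d$. We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Responses and predictors are identified with their vectorizations $y_t$ and $x_t$. A coefficient tensor is identified with its $p_y\times q_x$ matricization $B$. Its unfolding along the $d$th predictor mode is $B_{(d)}$, of size $q_d\times(p_yq_x/q_d)$.

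### 2.2 Model formulation

Collecting the $T$ observations as columns, the model is
$$
Y=B^*X+E,\qquad B^*=U^*V^{*\top}.
$$
The $r$th columns of $U\in\mathbb R^{p_y\times R}$ and $V\in\mathbb R^{q_x\times R}$ are
$$
u_r=\beta_{r,1}\circ\cdots\circ\beta_{r,m},\qquad v_r=\beta_{r,m+1}\circ\cdots\circ\beta_{r,N}.
$$
The CP weights are absorbed into the $v_r$. Each $\beta_{r,d}$ has at most $s_d$ nonzero entries, and $s_d=p_d$ is the non-sparse case. Let $\mathcal S\subset\mathbb R^{q_x}$ be the cone of admissible $v_r$, and set
$$
g=1+\sum_{d>m}(s_d-1),\qquad J_0=\prod_{d>m}\binom{p_d}{s_d},\qquad \mathsf d=\sum_{d=1}^Ns_d\log(ep_d/s_d).
$$
In the non-sparse case, $J_0=1$ and $\mathsf d=\sum_{d\le N}p_d$.

For $\chi\ge1$ we consider two classes of such coefficients.

- $\Theta_1(\chi)$: the $R$ singular values of $U$ lie in $[1,\chi]$.
- $\Theta_2(\chi)$, for $m\ge2$: for a fixed split of the response modes into two groups, write $u_r=a_r\circ b_r$. The $R$ singular values of both $U_1=(a_1,\dots,a_R)$ and $U_2=(b_1,\dots,b_R)$ lie in $[1,\chi]$.

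Neither class restricts the weights or the angles between predictor loadings. The CP decomposition need not be unique. The critical lengths are
$$
T_1^*=R+g,\qquad T_2^*=1+g.
$$

## 3 High-dimensional estimation

### 3.1 Identification

**Assumption 1 (Predictor process).** $\operatorname{vec}(X)=A\xi$, where $A$ is deterministic and $\kappa_1I\preceq AA^\top\preceq\kappa_2I$ with $\kappa_1>0$. The finitely or countably many coordinates of $\xi$ are independent, centered and of unit variance. Their sub-Gaussian norms and their densities are bounded by $K_0$.

**Assumption 2 (Innovation process).** For every $z$, the columns $\varepsilon_t$ of $E$ satisfy
$$
\mathbb E\big(e^{z^\top\varepsilon_t}\mid x_s,\ s\le t;\ \varepsilon_s,\ s<t\big)\le e^{\sigma^2\|z\|^2/2}.
$$

Assumption 1 holds for a stationary linear process driven by such shocks if its spectral density is bounded above and below. Throughout, $c$ and $C$ denote positive constants that depend only on $N,\chi,\kappa_1,\kappa_2,K_0$ and on $\epsilon\in(0,1]$.

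**Theorem 1 (Critical length).** *Let $j\in\{1,2\}$.*

*(i) Suppose Assumption 1 holds, $B^*\in\Theta_j(\chi)$ and $T\ge T_j^*$. Almost surely, $B^*$ is the only member of $\bigcup_{\chi'}\Theta_j(\chi')$ with $BX=B^*X$. In the non-sparse case with $j=1$, if the matrix $B^*$ has rank $R$, then it is the only such coefficient of CP rank at most $R$.*

*(ii) Consider the non-sparse case with $\chi>1$ and $\Theta_j(\chi)$ nonempty. For $j=1$, assume $m=1$ and $R+g-1\le q_x$. Suppose that the law of $(X,E)$ does not depend on $B^*$ and that $T\le T_j^*-2$. Then every estimator $\widehat B$ satisfies, for all $M>0$,*
$$
\sup_{B^*\in\Theta_j(\chi)}\mathbb P\big(\|\widehat B-B^*\|_F>M\big)=1 .
$$
*This holds even if $E=0$.*

Thus the responses that separate the components need not be known in advance. Learning them costs about one time point per component for a vector response, and nothing for a tensor response in $\Theta_2$.

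### 3.2 CP low-rank estimator

Let $\widetilde B$ minimize $\|Y-BX\|_F$ over $\Theta_j(\chi)$. More generally, it may be any member of the class that fits at least as well as $B^*$.

**Theorem 2 (Stable estimation).** *Suppose Assumptions 1 and 2 hold, $B^*\in\Theta_j(\chi)$, and*
$$
T\ge\max\{(1+\epsilon)T_j^*,\ \log(RJ_0)\}.
$$
*With probability at least $1-4e^{-T}-e^{-R\mathsf d}$, every such $\widetilde B$ satisfies*
$$
\|\widetilde B-B^*\|_F^2+\frac1T\|(\widetilde B-B^*)X\|_F^2\le\frac{C\sigma^2R\,\mathsf d\log(2R)}{T}.
$$

For fixed order, the non-sparse rate is that of Li and Zheng (2025, Theorem 1) apart from the logarithm. In the sparse case, their product $\prod_ds_d$ is replaced by a sum.

The bound is informative just above the threshold. If the components are pervasive, so that $\|B^*\|_F^2\asymp Rp_y$, the relative squared error is $O\{\sigma^2\mathsf d\log(2R)/(p_yT)\}$.

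One might hope to drop the conditioning constraint, since Theorem 1(i) gives identification among all coefficients of CP rank $R$. An identity of Schönhage (1981), from fast matrix multiplication, rules this out.

**Proposition 1 (The constraint is needed).** *Let $m=1$, $n=2$, $k\ge3$, $R=k^2+1\le p_y$ and $q_1,q_2>k$. There is a $B^*\in\Theta_1(1)$, with $R$ singular values equal to one, that has the following property. Whenever $T<q_1\min\{q_2,k(k-2)\}$ and $\langle E,B^*X\rangle\ne0$, there are coefficients of CP rank at most $R$ that fit better than $B^*$ and lie arbitrarily far from it.*

For this $B^*$, whose CP decomposition is not unique, take $q_1=q_2=q\ge R$. Identification then needs about $R+2q$ time points, but the conclusion of Theorem 2 fails for unconstrained fits until $T$ is of order $Rq$.

### 3.3 Application to tensor autoregression

Consider the stationary model $y_t=B^*y_{t-1}+\Sigma_\varepsilon^{1/2}\xi_t$, where the coordinates of the $\xi_t$ are as in Assumption 1.

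**Corollary 1.** *Suppose $B^*\in\Theta_2(\chi)$ in the non-sparse case, $\|B^*\|\le\varrho<1$, and the eigenvalues of $\Sigma_\varepsilon$ lie in $[1/K_0,K_0]$. If $T\ge(1+\epsilon)\{2+\sum_{d\le m}(p_d-1)\}$, then, with the probability in Theorem 2,*
$$
\frac1R\|\widetilde B-B^*\|_F^2\le\frac{C\log(2R)\sum_{d\le m}p_d}{T},
$$
*where $C$ also depends on $\varrho$. The same holds over $\Theta_1(\chi)$ if $T\ge(1+\epsilon)T_1^*$.*

Over $\Theta_2$, the error per component therefore vanishes once $T\gg\log(2R)\sum_dp_d$. For $m\ge4$, this permits many more components than time points.

## 4 Computation

### 4.1 A convex estimator

This section concerns the non-sparse class $\Theta_1(\chi)$. Its members satisfy
$$
VV^\top\preceq B^\top B\preceq\chi^2VV^\top ,
$$
and $VV^\top$ lies in the convex cone $\mathcal Q_0$ generated by $\{vv^\top:v\in\mathcal S\}$. This cone does not depend on $R$.

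For computation we also use a subcone. Let $\mathcal G$ be an $\eta$-net of the unit rank-one tensors in $\mathbb R^{q_2\times\cdots\times q_n}$, and put
$$
\mathcal Q_\eta=\Big\{\sum_{\gamma\in\mathcal G}\gamma\gamma^\top\otimes Q_\gamma:\ Q_\gamma\in\mathbb R^{q_1\times q_1},\ Q_\gamma\succeq0\Big\}.
$$
For $\lambda>0$ and $\eta\ge0$, consider
$$
\min_{B,\ Q\in\mathcal Q_\eta}\operatorname{tr}\{(Y^\top Y+\lambda^2I)^{-1}X^\top QX\}
\quad\text{subject to}\quad B^\top B\preceq Q,\quad\|Y-BX\|\le\lambda. \tag{4.1}
$$
This program is jointly convex. Its objective penalizes a predictor loading $v$ when the factor series $X^\top v$ is not visible in the responses. It is related to covariance fitting (Stoica et al., 2011) and to convex multi-task feature learning (Argyriou et al., 2008).

For a cone $\mathcal C\subset\mathbb R^{q_x}$, define
$$
\tau(\mathcal C)=\inf\{\|X^\top z\|/\sqrt T:\ z\in\mathcal C,\ \|z\|=1\}.
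$$
Let $\mathcal V$ be the column space of $V^*$, and write $\tau=\tau(\mathcal V+\mathcal S)$.

**Theorem 3 (Convex estimator).** *Let $B^*\in\Theta_1(\chi)$, and suppose that $\|E\|+\chi\eta\|B^*\|_F\|X\|\le\lambda$. Every feasible point of (4.1) whose objective is within one of the infimum satisfies*
$$
\|\widehat B-B^*\|_F\le\frac{5\chi\lambda}{\tau}\sqrt{\frac RT}.
$$
*Under Assumption 1, $\tau>0$ almost surely if $T\ge R+g$. Moreover, $\tau\ge c$ with probability at least $1-2e^{-T}$ if $T\ge(1+\epsilon)(R+g)$.*

With noiseless data and $\eta=0$, we obtain $\widehat B\to B^*$ as $\lambda\to0$, already at $T=R+g$. Convexification thus costs no time points.

Under Assumption 2, a net argument gives $\|E\|\le C\sigma\sqrt{p_y+T}$ with probability at least $1-e^{-T}$. Take $\lambda$ of this order and $\eta$ small enough. For a vector response with $(1+\epsilon)(R+g)\le T\lesssim\mathsf d$, the squared error is then $O(\sigma^2R\mathsf d/T)$. The estimate itself need not have CP rank $R$.

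For $\eta>0$, (4.1) is a semidefinite program with at most $(C/\eta)^{q_2+\cdots+q_n}$ blocks $Q_\gamma$. In mixed-frequency regression, $n=2$ and $q_2$ is the fixed sampling ratio. The size is then polynomial in the dimensions and in $\|B^*\|_F\|X\|/\lambda$, whatever the rank.

**Remark 1 (Rank selection).** Suppose the $R$th singular value of $B^*$ exceeds $2\lambda/(\tau\sqrt T)$ and $\|E\|\le\lambda$. By Weyl's inequality, exactly $R$ singular values of $Y$ exceed $\lambda$.

### 4.2 A spectral algorithm for large predictor modes

Divide the sample into $3K$ batches of length $T_b$, and set $B_0=0$. For $k=0,\dots,K-1$, take three unused batches $(X_i,Y_i)$ and proceed as follows.

1. Form $G_i=B_k+T_b^{-1}(Y_i-B_kX_i)X_i^\top$ for $i=1,2,3$.
2. For each $d\le n$, let $P_d$ project onto the leading $\min(R,q_d)$ eigenvectors of the symmetric part of $G_{1(d)}G_{2(d)}^\top$.
3. Let $B_{k+1}$ be the rank-$R$ truncated singular value decomposition of $G_3(P_n\otimes\cdots\otimes P_1)$.

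The unbiased Gram matrix in Step 2 is familiar from tensor completion (Xia et al., 2021). Define
$$
w=\sqrt{Rq_x}+\sum_{d\le n}q_d+R^n,\qquad w'=w+\sqrt{p_yq_x}+p_y .
$$

**Theorem 4 (Global linear convergence).** *Let $n\ge2$ and $B^*\in\Theta_1(\chi)$. Suppose the $x_t$ are independent $N(0,I)$ vectors, independent of $E$. Let $\bar\sigma$ be the maximum of $\|E_i\|/\sqrt{T_b}$ over all batches. If $T_b\ge Cw$, then with probability at least $1-CKe^{-\min_dq_d}$,*
$$
\|B_K-B^*\|\le2^{-K}\|B^*\|+C\bar\sigma\sqrt{w'/T_b}.
$$

No eigengap, minimal weight or incoherence of the predictor loadings is required. For $q\times q$ predictors and $R\le q^{2/3}$, the total length is $O(Kq\sqrt R)$. Uniform restricted isometry needs at least $qR$.

## 5 Conclusion and discussion

With well-conditioned response loadings, the necessary series length is governed by the size of one predictor component. The rank enters additively for vector responses and drops out of the critical length for $\Theta_2$.

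Some questions remain. Assumption 1 excludes predictors that stack several lags of the same series. The single length $T_j^*-1$ is undecided, and the dependence of our constants on $\epsilon$ is not optimized. We give no efficient algorithm for the estimator of Theorem 2. Finally, when two predictor modes are large, we do not know whether a polynomial-time method can improve on the term $\sqrt{Rq_x}$ in Theorem 4.

---

# Supplement: Technical proofs

## S1 Notation

A set $\mathcal C$ in a Euclidean space is a *$(D,J)$-set* if it is covered by the closures of the images of $J$ polynomial maps on $\mathbb R^D$, each of degree at most $N$. Let $\mathbb S(\mathcal C)=\{z/\|z\|:0\ne z\in\mathcal C\}$. Nets are always subsets of the set they cover.

The cone $\mathcal S$ is a $(g,J_0)$-set. To see this, fix the supports, and set one coordinate to one in every predictor loading except the first. Consequently,
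$$
\mathcal C_1=\mathcal V+\mathcal S,\qquad\mathcal C_2=\bigcup_{r\le R}(\mathbb Rv_r^*+\mathcal S)
$$
are semialgebraic cones, and $\mathcal C_j$ is a $(T_j^*,RJ_0)$-set.

## S2 Auxiliary lemmas

The Frobenius norm of a tensor does not bound its CP weights, so we do not construct nets from the parameters. Instead we combine the packing argument of Dudley (1978) with a theorem of Warren (1968). It states that $k\ge D$ real polynomials of degree at most $N$ in $D$ variables realize at most $(4eNk/D)^D$ sign vectors in $\{\pm1\}^k$.

**Lemma S.1 (Covering number).** *For $\delta,\eta\in(0,1]$ and a $(D,J)$-set $\mathcal C$, the set $\mathbb S(\mathcal C)$ has an $\eta$-net of size at most $J(C_{N,\delta}\eta^{-1-\delta})^D$.*

*Proof.* It suffices to treat $J=1$. Take $M$ points of $\mathbb S(\mathcal C)$ at mutual distances greater than $\eta$. After a small perturbation, they are normalized values of the polynomial map.

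A uniformly random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. Let $k=\max\{D,\lceil2\pi\eta^{-1}\log M\rceil\}$. By a union bound, some $k$ hyperplanes give all $M$ points distinct sign vectors in $\{\pm1\}^k$. Warren's theorem shows that $y=M^{1/D}$ satisfies
$$
y\le4eN(1+2\pi\eta^{-1}\log y).
$$
Since $\log y\le C_\delta y^{\delta/(1+\delta)}$, we get $y\le C_{N,\delta}\eta^{-1-\delta}$. A maximal separated set is the required net. ∎

**Lemma S.2 (Design bounds).** *Suppose Assumption 1 holds, and let $\mathcal C\subset\mathbb R^{q_x}$ be a deterministic semialgebraic cone that is a $(D,J)$-set.*

*(i) With probability at least $1-e^{-T}$, $\|X^\top z\|\le C\sqrt{T+D+\log J}\,\|z\|$ for all $z\in\mathcal C$.*

*(ii) If $T\ge\max\{(1+\epsilon)D,\log J\}$, then $\tau(\mathcal C)\ge c$ with probability at least $1-2e^{-T}$.*

*(iii) If $T\ge D$, then $\tau(\mathcal C)>0$ almost surely.*

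*Proof.* For a fixed unit vector $z$, we have $X^\top z=A_z\xi$ with $\kappa_1I_T\preceq A_zA_z^\top\preceq\kappa_2I_T$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$
\mathbb P\big(\|X^\top z\|>C\sqrt{T+u}\big)\le2e^{-u}. \tag{S1}
$$
By Rudelson and Vershynin (2015, Theorem 1.1), the orthogonal projection of $\xi$ onto any $T$-dimensional subspace has density at most $(CK_0)^T$. A ball of radius $t\sqrt T$ has volume at most $(Ct)^T$. Hence
$$
\mathbb P\big(\|X^\top z\|\le t\sqrt T\big)\le(Ct)^T. \tag{S2}
$$
For countable $\xi$, (S1) follows by truncation. For (S2), retain finitely many coordinates that contribute covariance at least $\kappa_1I/2$, and condition on the rest.

(i) Take $2^{-i}$-nets of $\mathbb S(\mathcal C)$ for $i\ge0$. Their log-cardinalities are at most $\log J+C(i+1)D$. Each $z\in\mathbb S(\mathcal C)$ is a point of the first net plus a sum of increments between consecutive nets, the $i$th having norm at most $3\cdot2^{-i}$. Apply (S1) at level $i$ with $u=C(i+1)(T+D+\log J)$, take a union bound, and sum over $i$.

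(ii) The cone $\mathcal C-\mathcal C$ is a $(2D,J^2)$-set. By (i), $\|X^\top z\|\le C_1\sqrt T\|z\|$ on it, except with probability $e^{-T}$. Take an $\eta$-net of $\mathbb S(\mathcal C)$ from Lemma S.1 with $\delta=\epsilon/2$. By (S2), the probability that some net point has $\|X^\top z\|\le(C_1+1)\eta\sqrt T$ is at most
$$
e^T\big(C\eta^{-1-\epsilon/2}\big)^{T/(1+\epsilon)}(C\eta)^T\le\big(C\eta^{\epsilon/(2+2\epsilon)}\big)^T.
$$
This is at most $e^{-T}$ for a small constant $\eta$. Outside the two exceptional events, the triangle inequality gives $\tau(\mathcal C)\ge\eta$.

(iii) The closure of $\mathbb S(\mathcal C)$ is compact and semialgebraic, of dimension at most $D-1$. The pairs $(z,X)$ with $z$ in this closure and $X^\top z=0$ form a set of dimension at most $D-1+T(q_x-1)<Tq_x$. Its projection onto $X$ is a null set. Since $X$ has a density, compactness proves the claim. ∎

The next lemma replaces uniform restricted isometry. It changes the response coordinates so that each row of the error involves only one unknown predictor loading.

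**Lemma S.3 (Separation of components).** *For $B,B^*\in\Theta_j(\chi)$, there is a square matrix $W$, with singular values in $[\chi^{-2},1]$, such that every row of $W(B-B^*)$ lies in $\mathcal C_j$. In particular,*
$$
\|(B-B^*)X\|_F\ge\chi^{-2}\tau(\mathcal C_j)\sqrt T\,\|B-B^*\|_F. \tag{S3}
$$

*Proof.* For a loading matrix $L$, let $\bar L$ be the square matrix obtained by appending an orthonormal basis of the orthogonal complement of its range. Its singular values lie in $[1,\chi]$, and $\bar L^{-1}L=(I_R,0)^\top$. Put $v_i=v_i^*=0$ for $i>R$.

For $j=1$, take $W=\bar U^{-1}$. The $i$th row of $WB$ is $v_i$, and every row of $WB^*$ lies in $\mathcal V$.

For $j=2$, view $Bx$ as the matrix $U_1\operatorname{diag}(V^\top x)U_2^\top$. Let $W$ be the map $Z\mapsto(\bar U_1^*)^{-1}Z\bar U_2^{-\top}$, which uses one loading matrix of $B^*$ and one of $B$. Then
$$
W(B-B^*)x=G\operatorname{diag}(V^\top x)(I_R,0)-(I_R,0)^\top\operatorname{diag}(V^{*\top}x)H,
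$$
where $G=(\bar U_1^*)^{-1}U_1$ and $H=U_2^{*\top}\bar U_2^{-\top}$. The row indexed by $(i,l)$ is therefore a linear combination of $v_l$ and $v_i^*$.

Finally, apply the definition of $\tau(\mathcal C_j)$ to each row and sum the squares to obtain (S3). ∎

The last lemma is a relative of the majorization criterion for separable matrices (Nielsen and Kempe, 2001).

**Lemma S.4 (Comparison of unfoldings).** *If $B\in\Theta_1(\chi)$, then $\|B\|\le\chi\|B_{(d)}\|$ for each $d\le n$.*

*Proof.* After reordering modes, write $v_r=z_r\otimes\gamma_r$ with $z_r\in\mathbb R^{q_d}$ and $\|\gamma_r\|=1$. Let $Z=(z_1,\dots,z_R)$, let $\Gamma$ be the Gram matrix of the $\gamma_r$, and let $\odot$ denote the entrywise product. The Schur product theorem gives
$$
V^\top V=(Z^\top Z)\odot\Gamma\preceq\|Z\|^2I,
$$
so $\|B\|\le\chi\|Z\|$. Also $B_{(d)}=ZL^\top$, where $L$ has columns $u_r\otimes\gamma_r$ and $L^\top L=(U^\top U)\odot\Gamma\succeq I$. Hence $\|B_{(d)}\|\ge\|Z\|$. ∎

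## S3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (i) The first claim follows from Lemma S.2(iii) and (S3). If $B^*$ has rank $R$, then so does $B^*X$, because $X^\top$ is injective on $\mathcal V$. Any $UV^\top$ with $UV^\top X=B^*X$ then has $U$ of rank $R$. After rescaling $U$ and $V$, it belongs to some $\Theta_1(\chi')$.

(ii) Let $\theta$ collect the loading vectors, holding the response loadings fixed when $j=2$. Give $\theta$ a density on an open set where $B(\theta)\in\Theta_j(\chi)$, independently of $(X,E)$. Fix $X$. Outside a closed null set, the polynomial maps $\theta\mapsto B(\theta)$ and $\theta\mapsto B(\theta)X$ have Jacobians of constant ranks $\rho$ and $\rho'$. We claim that $\rho>\rho'$.

For $j=2$, the columns of $U$ are independent, so $\rho=Rg$. The second map factors through $V^\top X$, so $\rho'\le RT<Rg$.

For $j=1$, let $\mathcal T_r$ be the $g$-dimensional tangent space to $\mathcal S$ at $v_r$. Rank-one tensors span $\mathbb R^{q_x}$, and $g+R-1\le q_x$. Thus, for generic $\theta$, the other $R-1$ columns of $V$ are independent modulo $\mathcal T_r$. It follows that $V$ has rank $R$ and that its range meets $\mathcal T_r$ only in $\mathbb Rv_r$.

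Variations of $U$ now contribute $Rp_y$ dimensions. Since the $u_r$ are independent, variations of the $v_r$ contribute $R(g-1)$ more. On the other hand, $BX$ has rank at most $R$. If $T\ge R$, then
$$
\rho'\le Rp_y+R(T-R)\le Rp_y+R(g-2).
$$
If $T<R$, then $\rho'\le Tp_y<Rp_y$. This proves the claim.

By the constant rank theorem, almost all of the parameter set is covered by countably many charts of the following kind. In each chart, $\rho'$ entries of $BX$ determine $BX$, and together with one entry of $B$ they form part of a coordinate system. Given $BX$ and the first chart containing $\theta$, that entry of $B$ has a density. Hence the conditional law of $B$ given $(X,E,BX)$ almost surely has no atoms.

Now take $B^*=tB(\theta)$, which remains in $\Theta_j(\chi)$. Under this prior, the probability that an estimator has error at most $M$ is bounded by
$$
\mathbb E\sup_{B'}\mathbb P\big(\|B-B'\|_F\le M/t\mid X,E,BX\big).
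$$
This tends to zero as $t\to\infty$, by non-atomicity and dominated convergence. ∎

*Proof of Theorem 2.* Let $\mathbb D=\mathbb S(\Theta_j(\chi)-B^*)$, normalized in Frobenius norm. Each row of a difference of two members of $\mathbb D$ is a sum of $3R$ members of $\mathcal S$. Such sums form a $(3Rg,J_0^{3R})$-set, and $\max(g,\log J_0)\le T$.

Apply Lemma S.2(i) to this set, and apply Lemma S.2(i)–(ii) and Lemma S.3 to $\mathcal C_j$. With probability at least $1-4e^{-T}$, for all $\Delta,\Delta'\in\mathbb D$,
$$
c\sqrt T\le\|\Delta X\|_F\le C\sqrt T,\qquad\|(\Delta-\Delta')X\|_F\le C\sqrt{RT}\,\|\Delta-\Delta'\|_F. \tag{S4}
$$
For a deterministic matrix $H$ and $a,u>0$, the exponential supermartingale supplied by Assumption 2 gives
$$
\mathbb P\big(\langle E,HX\rangle>\sigma a\sqrt{2u},\ \|HX\|_F\le a\big)\le e^{-u}. \tag{S5}
$$

Take nets of $\mathbb D$ at scales $2^{-i}R^{-1/2}$, $i\ge0$. Apply Lemma S.1 with $D=R\sum_ds_d$ and $J=\prod_d\binom{p_d}{s_d}^R$. The log-cardinalities are then at most $CR\mathsf d\{i+\log(2R)\}$.

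Decompose each $\Delta\in\mathbb D$ along these nets, as in Lemma S.2(i). On the event (S4), the term $H$ at level $i$ satisfies $\|HX\|_F\le C2^{-i}\sqrt T$, including at $i=0$. Use (S5) with $u=CR\mathsf d\{i+\log(2R)\}$, take a union bound, and sum over $i$. Outside a further event of probability $e^{-R\mathsf d}$,
$$
\sup_{\Delta\in\mathbb D}\langle E,\Delta X\rangle\le C\sigma\sqrt{TR\mathsf d\log(2R)}.
$$
For $\widetilde\Delta=\widetilde B-B^*$, comparing the two residual sums of squares gives $\|\widetilde\Delta X\|_F^2\le2\langle E,\widetilde\Delta X\rangle$. Together with (S4), this proves both bounds. ∎

## S4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The statements about $\tau$ follow from Lemma S.2, so assume $\tau>0$. Put $S=Y^\top Y+\lambda^2I$.

We first bound the optimal value. Round modes $2,\dots,n$ of each $v_r^*$ to the net, obtaining $V_0$ with
$$
\|V_0-V^*\|_F\le\eta\|V^*\|_F\le\eta\|B^*\|_F .
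$$
If $\eta=0$, take $V_0=V^*$. Set $B_0=U^*V_0^\top$ and $Q_0=\chi^2V_0V_0^\top$. This pair is feasible, and $Q_0\preceq\chi^2B_0^\top B_0$. The matrix $(B_0X)^\top B_0X$ has rank at most $R$ and is bounded above by $2S$. The objective at $Q_0$ is therefore at most $2\chi^2R$. Hence
$$
\operatorname{tr}(S^{-1}X^\top\widehat QX)\le3\chi^2R.
$$

Let $P$ be the orthogonal projector onto $X^\top\mathcal V$, and put $P^\perp=I-P$. Since $S\preceq2(B^*X)^\top B^*X+3\lambda^2I$, we have $S^{-1}\succeq P^\perp/(3\lambda^2)$. Thus
$$
\operatorname{tr}(P^\perp X^\top\widehat QX)\le9\chi^2R\lambda^2. \tag{S6}
$$

Because $X^\top$ is injective on $\mathcal V$, there is a linear projection $\Pi$ onto $\mathcal V$ with $X^\top\Pi=PX^\top$. For $v\in\mathcal S$, the vector $(I-\Pi)v$ lies in $\mathcal V+\mathcal S$. Therefore
$$
\tau^2T\|(I-\Pi)v\|^2\le\|P^\perp X^\top v\|^2 .
$$
Both sides are linear in $vv^\top$, so the inequality extends to $\widehat Q$.

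Write $\Delta=\widehat B-B^*$. Using $(I-\Pi)B^{*\top}=0$, $\widehat B^\top\widehat B\preceq\widehat Q$ and (S6), we obtain
$$
\|(I-\Pi)\Delta^\top\|_F^2\le\operatorname{tr}\{(I-\Pi)\widehat Q(I-\Pi)^\top\}\le\frac{9\chi^2R\lambda^2}{\tau^2T}.
$$
The columns of $\Pi\Delta^\top$ lie in $\mathcal V$, so
$$
\tau\sqrt T\,\|\Pi\Delta^\top\|_F\le\|PX^\top\Delta^\top\|_F\le\sqrt R\,\|\Delta X\|\le2\lambda\sqrt R .
$$
Adding the two parts gives the constant $3\chi+2\le5\chi$. ∎

*Proof of Theorem 4.* Condition on $E$ and on the earlier batches. Put $\Delta=B^*-B_k$, which has rank at most $2R$, and $a=\|\Delta\|$. Then $G_i=B^*+Z_i+H_i$, where
$$
Z_i=\Delta(X_iX_i^\top/T_b-I),\qquad H_i=E_iX_i^\top/T_b .
$$

*Step 1: noise bounds.* Fix a matrix $L$ with $\|L\|_F\le1$. Since $\|\Delta^\top L\|_F\le a$, the Hanson–Wright inequality gives $|\langle Z_i,L\rangle|\le Ca\sqrt{u/T_b}$ with probability at least $1-2e^{-u}$, for $u\le T_b$. The variable $\langle H_i,L\rangle$ is centered Gaussian with variance at most $\bar\sigma^2/T_b$.

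We apply these bounds over nets of unit spheres. Each estimate below fails with probability at most $Ce^{-\min_dq_d}$. For a fixed orthogonal projector $M$ of rank $l\le\max(q_d,R)$,
$$
\|Z_{i(d)}M\|\le Ca\sqrt{\frac{q_d+l}{T_b}},\qquad\|H_{i(d)}M\|\le C\bar\sigma\sqrt{\frac{q_d+l}{T_b}}. \tag{S7}
$$
We also have
$$
\|Z_{i(d)}\|\le Ca\sqrt{\frac{q_d+R^2+Rq_x/q_d}{T_b}},\qquad\|H_{i(d)}\|\le C\bar\sigma\sqrt{\frac{q_d+p_yq_x/q_d}{T_b}}. \tag{S8}
$$
The second bound in (S8) follows from the Gaussian tail.

For the first, let $\Gamma$ project onto the row space of $\Delta$. The matrix $Z_i\Gamma$ lies in a fixed space of dimension at most $4R^2$, so $\|Z_i\Gamma\|_F\le Ca\sqrt{(R^2+q_d)/T_b}$. Next condition on $\Gamma X_i$, whose norm is at most $C\sqrt{T_b}$ except with probability $e^{-T_b}$. Then
$$
Z_i(I-\Gamma)=\Delta X_iX_i^\top(I-\Gamma)/T_b
$$
is centered Gaussian, with covariance at most $Ca^2/T_b$ times the identity. Its mode-$d$ unfolding has rows in a fixed space of dimension at most $2Rq_x/q_d$. A net argument completes (S8).

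Set $\delta^2=C(a^2w+\bar\sigma^2w')/T_b$ and $F_i=(Z_i+H_i)_{(d)}$. Expand $F_1F_2^\top$ into four products. In each product, condition on one factor, choosing a $Z$ factor if there is one. Bound it by (S8). Bound the other factor by (S7), with $M$ projecting onto the row space of the first, which has dimension at most $q_d$. Since $\{q_d(q_d+R^2+Rq_x/q_d)\}^{1/2}\le2w$, this gives
$$
\|F_1F_2^\top\|\le\delta^2 .
$$
By (S7), also $\|F_iM^*\|\le\delta$, where $M^*$ projects onto the row space of $B^*_{(d)}$.

*Step 2: the subspaces.* For a unit vector $z$, put $t=\|B_{(d)}^{*\top}z\|$. Step 1 yields
$$
\big|z^\top G_{1(d)}G_{2(d)}^\top z-t^2\big|\le2\delta t+\delta^2 .
$$
Suppose $q_d>R$. Since $t=0$ on a subspace of codimension at most $R$, the $(R+1)$th eigenvalue of the symmetric part is at most $\delta^2$. For $z$ in the kernel of $P_d$, it follows that $t^2-2\delta t\le2\delta^2$, and hence $t\le3\delta$. Therefore
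$$
\|(I-P_d)B^*_{(d)}\|\le3\delta .
$$
This is trivially true if $q_d\le R$.

*Step 3: contraction.* Applying $I-P_d$ to a predictor mode keeps $B^*$ in $\Theta_1(\chi)$. Put $M=P_n\otimes\cdots\otimes P_1$. Lemma S.4 and telescoping over the modes give
$$
\|B^*(I-M)\|\le3n\chi\delta .
$$
The projector $M$ has rank at most $R^n$ and is independent of the third batch. The columns of $Z_3$ lie in a fixed space of dimension at most $2R$. The scalar bounds of Step 1 and a net argument thus give $\|(Z_3+H_3)M\|\le\delta$.

Truncation to rank $R$ at most doubles the operator-norm error. Consequently, for $T_b\ge Cw$,
$$
\|B_{k+1}-B^*\|\le2(3n\chi+1)\delta\le a/2+C\bar\sigma\sqrt{w'/T_b}.
$$
Iterate, and take a union bound over the $K$ rounds. ∎

## S5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take orthonormal vectors $z_0$ and $z_{ij}$, $i,j\le k$, in $\mathbb R^{p_y}$. With $e_i$ denoting coordinate vectors, set
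$$
B^*=\sum_{i,j\le k}z_{ij}\circ e_i\circ e_j+z_0\circ e_{k+1}\circ e_{k+1}.
$$
By the bound on $T$, some nonzero $q_1\times q_2$ matrix $H$ with at most $k(k-2)$ nonzero columns is orthogonal to every $\mathcal X_t$. Its norm can be taken arbitrarily large. The matrix $e_{k+1}e_{k+1}^\top+H$ has rank at most $(k-1)^2$, so it equals $\sum_{i,j<k}a_{ij}b_{ij}^\top$ for suitable vectors.

Set $a_{ik}=0$ and $b_{kj}=0$ for $i,j\le k$. Choose the remaining vectors so that $\sum_ia_{ij}=0$ and $\sum_jb_{ij}=0$. Following Schönhage (1981), define
$$
B_\delta=\delta^{-2}\Big\{\sum_{i,j\le k}(z_0+\delta^2z_{ij})\circ(e_i+\delta a_{ij})\circ(e_j+\delta b_{ij})-z_0\circ\sum_{i\le k}e_i\circ\sum_{j\le k}e_j\Big\}.
$$
This has CP rank at most $R$. Inside the braces, the terms of orders $1$ and $\delta$ vanish. Hence, as $\delta\to0$,
$$
B_\delta\to B^*+z_0\circ H,\qquad B_\delta X\to B^*X .
$$
Since $\langle E,B^*X\rangle\ne0$, some multiple $tB^*$ with $t\in(1/2,2)$ fits strictly better than $B^*$. So does $tB_\delta$ for small $\delta$. Its distance from $B^*$ grows without bound with $\|H\|_F$. ∎

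*Proof of Corollary 1.* For $|z|=1$, the singular values of $I-zB^*$ lie in $[1-\varrho,2]$. The spectral representation of the process therefore gives Assumption 1 with $\kappa_1=1/(4K_0)$ and $\kappa_2=K_0/(1-\varrho)^2$. Assumption 2 holds with $\sigma$ depending only on $K_0$. Finally, $\log R\le\log p_y\le\sum_{d\le m}(p_d-1)\le T$, so Theorem 2 applies. ∎
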